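\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\fn}[1]{\|#1\|_\mathrm{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The joint diagonalization error per copy\\ is not computable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several copies of a pair of real symmetric matrices can have a smaller joint diagonalization error, per copy, than the pair itself. We show that the limit for many copies cannot be computed within a certain absolute factor when the dimension is arbitrary, nor to arbitrary precision in one fixed dimension. We also show that some pair is closer to commuting operators in a tracial von Neumann algebra than in any Connes-embeddable one.
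\end{abstract}

\section{Introduction}

How far two self-adjoint matrices are from a commuting pair is an old question in operator theory and in numerical linear algebra. Bounds in terms of the commutator are known for the operator norm \cite{Lin,KS} and for the normalized Frobenius norm \cite{FK,BK}; the equivalent problem of the nearest normal matrix is treated in \cite{Gabriel,Ruhe,NP}. Glashoff and Bronstein \cite{GB} bounded the joint diagonalization error $J(A,B)$ from both sides by functions of the commutator norm, and proposed this norm as a cheap substitute for $J$.

One of their bounds is independent of the dimension and the other is not. The simplest way to change the dimension without changing the pair is to take $k$ copies of it. This multiplies the squared Frobenius norm of the commutator by $k$. We ask what it does to $J$, a question that we have not found in the literature. The answer is that \emph{copies can be diagonalized better together than separately, and the limiting error per copy is not a computable function of the pair}, already for real symmetric matrices with rational entries.

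Repeated pairs occur whenever two operators act componentwise, as two Laplacians do on vector-valued signals. Our result limits the accuracy of every computable substitute for $J$ in this setting. It also has a consequence for non-commutative optimal transport, where the closest earlier work is found. Using \cite{HM,MIP}, Gangbo, Jekel, Nam and Shlyakhtenko \cite[Proposition~1.6]{GJNS} found two $n^2$-tuples of $n\times n$ matrices whose optimal coupling requires an algebra that is not Connes-embeddable. We obtain this with pairs, one of which commutes. The undecidability that we start from is that of $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP,Dong}; our contribution is its transfer to the function $J$.

\section{Background}

We write $\fn{\cdot}$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, and $\off(X)=\sum_{i\ne j}|x_{ij}|^2$. For self-adjoint $n\times n$ matrices $A,B$, let
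$$J(A,B)=\min_{U^*U=I}\ \off(U^*AU)+\off(U^*BU).$$
This is the squared Frobenius distance from $(A,B)$ to the commuting self-adjoint pairs, or from $T=A+iB$ to the normal matrices. Define the \emph{error per copy} by
$$J_k(A,B)=\frac1k J(A\otimes I_k,B\otimes I_k),\qquad J_\infty=\lim_{k\to\infty}J_k=\inf_k J_k.$$
The limit exists and equals the infimum because $kJ_k$ is subadditive in $k$. Each $J_k$ is the minimum of a polynomial on a unitary group, and can be computed to any precision.

More generally, let $\Nn$ be a \emph{tracial algebra}, by which we mean a von Neumann algebra with a faithful normal tracial state $\tau$. For matrices over $\Nn$ we put $\Tr X=\sum_i\tau(x_{ii})$, $\langle X,Y\rangle=\Tr X^*Y$ and $\fn{X}^2=\langle X,X\rangle$. A scalar matrix $X$ is identified with $X\otimes1$, which does not change its norms. Let
$$J_\Nn(A,B)=\inf\{\fn{T-N}^2:\ N\in M_n(\Nn)\text{ normal}\}.$$
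For $\Nn=M_k$, the $k\times k$ matrices with the normalized trace, this is $J_k$. The functions $J_\Nn^{1/2}$ and $J_\infty^{1/2}$ are homogeneous and $1$-Lipschitz in $T$ for the Frobenius norm.

A \emph{measurement} is a finite family of mutually orthogonal projections with sum $1$. A tracial algebra is \emph{Connes-embeddable} if it has a trace-preserving embedding into a tracial ultraproduct of matrix algebras. We use the standard fact that a measurement in an ultraproduct lifts to a sequence of measurements. Since a normal element is a norm limit of normal elements with finite spectrum, this gives
\begin{equation}\label{eq:CE}
J_\Nn\ge J_\infty\quad\text{if $\Nn$ is Connes-embeddable.}
\end{equation}

Call $(A,B)$ a \emph{rational pair} if $A,B$ are real symmetric matrices with rational entries and $\|A\|,\|B\|\le1$.

\begin{theo}[\bf main theorem]\label{th:main}
There are absolute constants $\gamma>0$ and $n_0$ with the following properties.
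\begin{enumerate}
\item[(a)] No algorithm, given a rational pair of arbitrary size $n$, computes $J_\infty(A,B)$ with error at most $\gamma n$. In particular, none computes it within a factor $1+\gamma$.
\item[(b)] There are a rational pair, of some size $n$, and a tracial algebra $\Nn$ such that $J_\Nn(A,B)\le J_\infty(A,B)-\gamma n$.
\item[(c)] No algorithm, given a rational pair of size $n_0$ and a rational $\delta>0$, computes $J_\infty(A,B)$ with error at most $\delta$.
\end{enumerate}
\end{theo}

Section~3 contains the central construction: a pair whose error is given, to first order in a parameter, by a packing problem for projections. Section~4 converts it into a statement about measurements. Both sections are independent of $\mathrm{MIP}^*=\mathrm{RE}$. Parts (a) and (b) are proved in Section~5, and part (c) in Section~6.

\section{Packing bounds}

A \emph{system} of order $r\ge2$ and size $D$ consists of real $D\times D$ matrices $g_{cd}=g_{dc}^T$ with $\|g_{cd}\|\le1$, for $c\ne d$ in $\{1,\dots,r\}$. For a tuple $q=(q_1,\dots,q_r)$ of projections in $M_D(\Nn)$, let
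$$\val(q)=\sum_c\Tr q_c-2\sum_{c\ne d}\fn{q_cg_{cd}q_d}^2,\qquad \alpha_\Nn=\sup_q\val(q),$$
where the second sum is over ordered pairs. We call $q$ a \emph{packing} if all the products $q_cg_{cd}q_d$ vanish. For $D=1$ and the adjacency matrix of a graph, packings over $M_k$ are the projective packings studied in \cite{MRV}.

Below, \emph{explicit} means computable to any precision from the data.

\begin{theo}[\bf packing bounds]\label{th:pack}
For every $r\ge2$ there is $C_r\ge1$ with the following property. Given a system of order $r$ and size $D$, and $0<\epsilon\le1/C_r$, there are explicit real symmetric matrices $A,B$ of size $n=6r(r-1)D$ and norm at most $5$, and an explicit number $t_0$, such that for every tracial algebra $\Nn$ and every packing $q$ over $\Nn$,
$$t_0-4\epsilon\,\alpha_\Nn-C_r\epsilon^2D\ \le\ J_\Nn(A,B)\ \le\ t_0-4\epsilon\val(q).$$
\end{theo}

We will construct a matrix for which every packing gives a nearest normal matrix, and then perturb it to favor large packings. A normal matrix with spectrum on a circle has normal perturbations of rank one, since a unitary matrix can be multiplied by a reflection. The following lemma uses $r$ intersecting circles, so that the reflections interfere with each other in a prescribed way.

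\begin{lem}\label{lem:circles}
Given a system, let $\lambda_c=c/r$ and $\Omega=\diag(\lambda_1I_D,\dots,\lambda_rI_D)$. There are an explicit diagonal $n\times n$ matrix $N_0$ with $\|N_0\|\le2$ and an explicit $n\times rD$ matrix $V$ such that, with $U=\overline V$,
\begin{equation}\label{eq:UV}
N_0V=V\Omega+U,\quad N_0^*U=U\Omega+V,\quad U^*V=0,\quad U^*U=V^*V=G.
\end{equation}
The blocks of $G$ are $G_{cc}=I$ and $G_{cd}=\kappa_{cd}\,g_{cd}/(r-1)$ with $\frac14\le\kappa_{cd}\le\frac12$. In particular $\|G-I\|\le\frac12$.
\end{lem}

\begin{proof}
Fix $c<d$. Choose $\phi\in(\pi/3,\pi/2)$ with $2\cos\phi=\lambda_d-\lambda_c$, and put $\omega=e^{i\phi}$ and $\zeta=e^{i\phi/2}$. The unit circles around $\lambda_c$ and $\lambda_d$ meet at $\lambda_c+\omega=\lambda_d-\bar\omega$ and at its conjugate. Let
\begin{gather*}
Z=\diag(\lambda_c+\omega,\ \lambda_c+\bar\omega,\ \lambda_c-\omega,\ \lambda_c-\bar\omega,\ \lambda_d+\bar\omega,\ \lambda_d+\omega),\\
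v=\tfrac12(\bar\zeta,\ \zeta,\ i\bar\zeta,\ i\zeta,\ 0,\ 0)^T,\qquad
w=\tfrac12(-i\zeta,\ i\bar\zeta,\ 0,\ 0,\ \zeta,\ \bar\zeta)^T.
\end{gather*}
Then $v,w$ are unit vectors, and direct multiplication gives
$$(Z-\lambda_c)v=\bar v,\quad (Z-\lambda_d)w=\bar w,\quad v^Tv=w^Tw=v^Tw=0,\quad v^*w=\tfrac12\sin\phi .$$

Write $\CC^n=\bigoplus_{c<d}\CC^6\otimes\CC^{2D}$, and let $N_0$ be $Z\otimes I_{2D}$ on the summand $(c,d)$. Define $V=(V_1\ \cdots\ V_r)$ as follows. In the summand $(c,d)$, the components of $V_c$ and $V_d$ are
$$\frac{v}{\sqrt{r-1}}\otimes\begin{pmatrix}I\\0\end{pmatrix}
\qquad\text{and}\qquad
\frac{w}{\sqrt{r-1}}\otimes\begin{pmatrix}g_{cd}\\(I-g_{cd}^Tg_{cd})^{1/2}\end{pmatrix},$$
and those of the other blocks are zero. The second tensor factors are real isometries. Hence $N_0V=V\Omega+\overline V$ and $V^TV=0$, and $V^*V$ is the real matrix $G$ with $\kappa_{cd}=\kappa_{dc}=\frac12\sin\phi$. Complex conjugation gives the remaining identities.
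\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pack}]
By \eqref{eq:UV}, $P=VG^{-1}V^*$ and $Q=UG^{-1}U^*=P^T$ are mutually orthogonal projections, and $W=UG^{-1}V^*$ is a symmetric partial isometry. Put
$$\Lambda=\tfrac12(P-Q),\qquad \Phi(X)=X+[\Lambda,X],\qquad T=\Phi(N_0)-\epsilon W,$$
and $t_0=\fn{T-N_0}^2$. Since $\Lambda^T=-\Lambda$, we have $T^T=T$. Thus $T=A+iB$ with $A,B$ real symmetric, and $\|A\|,\|B\|\le\|T\|\le5$.

\medskip\noindent\emph{Two identities.}
The map $\Phi$ is self-adjoint on $M_n(\Nn)$. With respect to the projections $P$, $Q$, $I-P-Q$, it multiplies the block $QXP$ by $0$ and each of the other eight blocks by at least $\frac12$. If $N$ is normal, then $\langle N,[\Lambda,N]\rangle=\Tr\Lambda(NN^*-N^*N)=0$, so $\fn{N}^2=\langle N,\Phi N\rangle$. Applying this to $N$ and to $N_0$, and writing $\Delta=N-N_0$, we get
\begin{align*}
\fn{T-N}^2-t_0&=\langle N,\Phi N\rangle-\langle N_0,\Phi N_0\rangle-2\re\langle\Phi N_0-\epsilon W,\Delta\rangle\\
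&=\langle\Delta,\Phi\Delta\rangle+2\epsilon\re\langle W,\Delta\rangle .
\end{align*}
Decompose $\Delta=UYV^*+E$ with $Y=G^{-1}U^*\Delta VG^{-1}$, so that $UYV^*=Q\Delta P$ and $QEP=0$. For normal $N$ we obtain
\begin{equation}\label{eq:cost}
\fn{T-N}^2=t_0+\langle E,\Phi E\rangle+2\epsilon\re\Tr(YG),\qquad \langle E,\Phi E\rangle\ge\tfrac12\fn{E}^2.
\end{equation}
Next, for any $Y\in M_{rD}(\Nn)$ put $N_Y=N_0+UYV^*$. Expanding by means of \eqref{eq:UV} gives
\begin{equation}\label{eq:comm}
\begin{split}
[N_Y^*,N_Y]={}&V(Y+Y^*+Y^*GY)V^*-U(Y+Y^*+YGY^*)U^*\\
&+U[\Omega,Y]V^*+V[\Omega,Y]^*U^*.
\end{split}
\end{equation}

\medskip\noindent\emph{Upper bound.}
For a packing $q$, take $Y=-2\diag(q_1,\dots,q_r)$. All four terms in \eqref{eq:comm} vanish, so $N_Y$ is normal. By \eqref{eq:cost} with $E=0$, its squared distance from $T$ is $t_0-4\epsilon\sum_c\Tr q_c$.

\medskip\noindent\emph{Lower bound.}
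Let $N$ be normal. We may assume $\|N\|\le5$. Indeed, let $N'$ be obtained by retracting the spectrum of $N$ radially onto the disc of radius $5$. Then $\langle N-N',N'\rangle=5\Tr|N-N'|\ge\re\langle N-N',T\rangle$, which implies $\fn{T-N'}\le\fn{T-N}$.

Let $Y,E$ be as above and $\rho=\fn{E}$. Implied constants depend only on $r$. We have $\|Y\|\le14$ and $\|N_Y\|\le9$. As $N_Y=N-E$, it follows that $\fn{[N_Y^*,N_Y]}=O(\rho)$. Multiply \eqref{eq:comm} on the right by $VG^{-1}$, and on the left by $G^{-1}V^*$ or by $G^{-1}U^*$. This yields
$$\fn{Y+Y^*+Y^*GY}=O(\rho),\qquad \fn{[\Omega,Y]}=O(\rho).$$
Since $|\lambda_c-\lambda_d|\ge1/r$, the second estimate shows that $\fn{Y_{cd}}=O(\rho)$ for $c\ne d$. The blocks of the first estimate then give
$$\fn{(1+Y_{cc})^*(1+Y_{cc})-1}=O(\rho),\qquad \fn{Y_{cc}^*\,g_{cd}Y_{dd}}=O(\rho).$$
In a tracial algebra we can write $1+Y_{cc}=x_c|1+Y_{cc}|$ with $x_c$ unitary. Put $y_c=x_c-1$. Using $|t-1|\le|t^2-1|$ for $t\ge0$, we find
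\begin{equation}\label{eq:y}
\fn{Y-\diag(y_1,\dots,y_r)}=O(\rho),\qquad \fn{y_c^*g_{cd}y_d}=O(\rho).
\end{equation}

The elements $h_c=\frac14y_cy_c^*=-\frac14(y_c+y_c^*)$ satisfy $0\le h_c\le1$. Let $q_c$ be the spectral projection of $h_c$ for $(\theta_c,1]$, where the $\theta_c$ are independent and uniform in $[0,1]$. The mean of $q_c$ is $h_c$. Hence the mean of $\fn{q_cg_{cd}q_d}^2=\Tr(q_cg_{cd}q_dg_{cd}^T)$ is $\frac1{16}\fn{y_c^*g_{cd}y_d}^2$. Averaging the inequality $\val(q)\le\alpha_\Nn$ therefore gives $\sum_c\Tr h_c\le\alpha_\Nn+O(\rho^2)$.

By \eqref{eq:y} and the Cauchy--Schwarz inequality, $\re\Tr(YG)\ge-2\sum_c\Tr h_c-O(\rho\sqrt D)$. Substituting in \eqref{eq:cost}, we get, for some $C$ depending only on $r$,
$$\fn{T-N}^2\ge t_0-4\epsilon\alpha_\Nn+\tfrac12\rho^2-C\epsilon\rho^2-C\epsilon\rho\sqrt D .$$
If $\epsilon\le1/(4C)$, the last three terms add up to at least $\frac14\rho^2-C\epsilon\rho\sqrt D\ge-C^2\epsilon^2D$.
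\end{proof}

\begin{remark}
Theorem~\ref{th:pack} already shows that copies can help. The Kochen--Specker set of \cite{CEG} consists of $18$ lines in $\RR^4$ forming nine orthogonal frames, with each line in two frames. Take $r=18$, $D=1$, and let $g_{cd}$ be $1$ if two lines are orthogonal and $0$ otherwise. Then $\alpha_\CC$ is the independence number of this graph. An independent set meets each frame at most once, so $\alpha_\CC\le4$. The projections onto the lines form a packing over $M_4$ of value $18/4$. We obtain a pair of size $1836$ with
$$J(A,B)-J_4(A,B)\ge2\epsilon-C_{18}\epsilon^2>0 .$$
\end{remark}

\begin{remark}
The equation $T=N+[\Lambda,N]$ with self-adjoint $\Lambda$ is the Lagrange condition for a nearest normal matrix. This condition and the role of the spread of $\Lambda$ go back to the work of Gabriel \cite{Gabriel} and Ruhe \cite{Ruhe}. We use the borderline case of spread one, in which the minimizer need not be unique.
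\end{remark}

\section{Measurement bounds}

A \emph{constraint family} of type $(s,L)$ and size $D$ consists of real $D\times D$ matrices $\sigma^i_{ab}$ of norm at most $1$, for $1\le i\le L$ and $1\le a,b\le s$. A \emph{solution over} $\Nn$ is a measurement $(p_1,\dots,p_s)$ in $M_D(\Nn)$ with $p_a\sigma^i_{ab}p_b=0$ for all $i,a,b$. The \emph{defect} of the family is
$$\dft_\Nn=\inf_p\frac1D\sum_{i,a,b}\fn{p_a\sigma^i_{ab}p_b}^2,\qquad \dft_\infty=\inf_k\dft_{M_k},$$
where $p$ ranges over the measurements with $s$ outcomes in $M_D(\Nn)$.

\begin{theo}[\bf measurement bounds]\label{th:meas}
For every type $(s,L)$ there is $C\ge1$ with the following property. Given a constraint family of this type and of size $D$, and $0<\epsilon\le1/C$, there are explicit real symmetric matrices $A,B$ of norm at most $5$ and an explicit number $t$ such that, for every tracial algebra $\Nn$,
$$J_\Nn(A,B)\ge t+\epsilon D\,(C^{-1}\dft_\Nn-C\epsilon),$$
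while $J_\Nn(A,B)\le t$ if the family has a solution over $\Nn$. The size of $A,B$ is $6r(r-1)D$ with $r=s(L+2)$.
\end{theo}

We need a rounding lemma of a standard kind.

\begin{lem}\label{lem:round}
Let $\Aa$ be a unital von Neumann subalgebra of $M_D(\Nn)$, with trace-preserving conditional expectation $\EE$. Let $q_1,\dots,q_s\in M_D(\Nn)$ be projections such that $\fn{q_aq_b}$ for $a\ne b$, $\fn{\sum_aq_a-1}$ and $\fn{q_a-\EE q_a}$ are all at most $\delta$. Then there is a measurement $(p_a)$ in $\Aa$ with $\fn{p_a-q_a}=O(\delta)$, the constant depending only on $s$.
\end{lem}

\begin{proof}
Write $X\approx Y$ for $\fn{X-Y}=O(\delta)$. The self-adjoint element $h=\sum_bb\,\EE q_b$ satisfies $(h-a)q_a\approx0$. Partition $\RR$ into $s$ intervals, the $a$-th containing $(a-\frac12,a+\frac12)$, and let $p_a\in\Aa$ be the corresponding spectral projections of $h$. Since $1-p_a\le4(h-a)^2$, we have $(1-p_a)q_a\approx0$. For $b\ne a$ it follows that $p_aq_b=p_a(1-p_b)q_b\approx0$. Hence $p_a\approx p_a\sum_bq_b\approx p_aq_a\approx q_a$.
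\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:meas}]
We define a system indexed by the pairs $(l,a)$ with $l\in\{*,0,1,\dots,L\}$ and $1\le a\le s$. Let $g_{(l,a),(l',b)}=I$ if $a\ne b$ and either $l=l'$ or one of $l,l'$ is $*$. For $1\le i\le L$ let $g_{(0,a),(i,b)}=\sigma^i_{ab}$, with its transpose in the opposite position. All other matrices are zero. Take $A,B,t_0$ from Theorem~\ref{th:pack}, and put $t=t_0-4\epsilon(L+2)D$.

A solution $p$ gives the packing $q_{(l,a)}=p_a$, of value $(L+2)D$. This proves the upper bound.

Now let $q$ be any tuple of projections, and $S_l=\sum_aq_{(l,a)}$. Expanding the square gives
$$D-\Tr S_l=\fn{S_l-1}^2-\sum_{a\ne b}\fn{q_{(l,a)}q_{(l,b)}}^2 .$$
Summing over $l$, we get
$$\delta^2:=(L+2)D-\val(q)\ge\sum_l\fn{S_l-1}^2+\sum_{c\ne d}\fn{q_cg_{cd}q_d}^2 .$$
Put $q_a=q_{(*,a)}$ and use $\approx$ as above, with constants depending on $s,L$. For every $l$,
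$$q_{(l,a)}\approx q_{(l,a)}S_*\approx q_{(l,a)}q_a\approx S_lq_a\approx q_a .$$
Therefore $q_a\sigma^i_{ab}q_b\approx q_{(0,a)}\sigma^i_{ab}q_{(i,b)}\approx0$. Lemma~\ref{lem:round} with $\Aa=M_D(\Nn)$ gives a measurement with $p_a\approx q_a$, and so $D\dft_\Nn\le C'\delta^2$ for some $C'=C'(s,L)$. Thus $\alpha_\Nn\le(L+2)D-D\dft_\Nn/C'$, and the lower bound follows from Theorem~\ref{th:pack}.
\end{proof}

\section{Arbitrary dimension}

A \emph{game} has questions $0,\dots,\nu-1$, answers $1,\dots,s$, and a list of $m$ \emph{rounds} $(x_j,y_j,R_j)$, possibly with repetitions. Here $x_j,y_j$ are questions and $R_j$ is a set of rejected pairs of answers. A \emph{strategy over} $\Nn$ assigns to each question $x$ a measurement $(p^x_1,\dots,p^x_s)$ in $\Nn$. Its \emph{loss} is
$$\frac1m\sum_{j=1}^m\sum_{(a,b)\in R_j}\tau(p_a^{x_j}p_b^{y_j}).$$
The strategy is \emph{perfect} if the loss is zero, that is, if all the products in this sum vanish.

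\begin{theo}\label{th:game}
For every $s$ there is $\eta>0$ such that every game with $s$ answers has an explicit constraint family of type $(s,8)$ with the following properties. If the game has a perfect strategy over $\Nn$, then the family has a solution over $\Nn$. If every strategy over every $M_k$ has loss at least $\frac12$, then $\dft_\infty\ge\eta$.
\end{theo}

The type and the constant $\eta$ do not depend on the number of questions. To achieve this we use a quantum expander, built in the usual way from an irreducible group representation (see \cite{Harrow}).

\begin{proof}
Let $H=\{1,\dots,m\}\times\{1,2\}$, and label $(j,1)$ by $x_j$ and $(j,2)$ by $y_j$. Let $\Gg$ be the group of signed permutation matrices on $\RR^H$ that preserve labels. Its commutant consists of the diagonal matrices whose entries depend only on the label.

The group $SL_3(\ZZ)$ acts doubly transitively on the projective plane over any finite prime field. Choose a plane with $\ell+1$ points, where $\ell\ge|\Gg|$. The real functions of mean zero on the plane carry an $\ell$-dimensional orthogonal representation, which is irreducible over $\CC$. Let $w_1,\dots,w_6$ be the matrices of the six elementary generators in an explicit orthonormal basis. Choose a list $o_1,\dots,o_\ell$ of elements of $\Gg$ in which each element occurs at least $\ell/(2|\Gg|)$ times. On $\RR^D=\RR^H\otimes\RR^\ell$, where $D=2m\ell$, define the orthogonal matrices
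$$f_i=I\otimes w_i\quad(1\le i\le6),\qquad f_7=\sum_{u=1}^\ell o_u\otimes e_{uu},$$
with $e_{uv}$ denoting matrix units. For $i\le7$ let $\sigma^i_{ab}=f_i$ if $a\ne b$, and $\sigma^i_{aa}=0$. Let
$$\sigma^8_{ab}=\sum_{j:\,(a,b)\in R_j}e_{(j,1),(j,2)}\otimes I_\ell .$$

Let $\Aa\subset M_D(\Nn)$ consist of the matrices $X_0\otimes I_\ell$, where $X_0\in M_{2m}(\Nn)$ is diagonal with entries depending only on the label. A measurement $p$ in $\Aa$ is the same as a strategy on the questions that occur in the rounds, and
\begin{equation}\label{eq:loss}
\sum_{a,b}\fn{p_a\sigma^8_{ab}p_b}^2=\frac D2\cdot\mathrm{loss}.
\end{equation}
Since $\Aa$ commutes with $f_1,\dots,f_7$, a perfect strategy gives a solution.

For the second assertion let $\Nn=M_k$, and let $\EE$ be the conditional expectation onto $\Aa$. We claim that, with an absolute constant $K$,
\begin{equation}\label{eq:gap}
\fn{X-\EE X}\le K\max_{i\le7}\fn{[f_i,X]}\qquad\text{for }X\in M_D(\Nn).
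\end{equation}
The group $SL_3(\ZZ)$ acts on $M_D(\Nn)$ by conjugation, and by irreducibility its invariant vectors are the matrices of the form $X_0\otimes I_\ell$. Let $X_1=X_0\otimes I_\ell$ be the orthogonal projection of $X$ onto them. Property (T) of $SL_3(\ZZ)$ \cite{BHV} says that, in every unitary representation, the distance of a vector from the invariant vectors is at most a fixed multiple of its largest displacement by a generator. Thus $\fn{X-X_1}\le K_0\max_{i\le6}\fn{[f_i,X]}$ with $K_0$ absolute. Let $X_0'$ be the average of $oX_0o^T$ over $o\in\Gg$. Then $X_0'\otimes I_\ell\in\Aa$, and
$$\fn{[f_7,X_1]}^2\ge\frac{\ell}{2|\Gg|}\sum_{o\in\Gg}\fn{oX_0o^T-X_0}^2=\ell\,\fn{X_0-X_0'}^2=\fn{X_1-X_0'\otimes I_\ell}^2 .$$
Together with $\fn{[f_7,X_1]}\le\fn{[f_7,X]}+2\fn{X-X_1}$, this proves \eqref{eq:gap}.

Let $p$ be any measurement in $M_D(\Nn)$, and $\delta^2=\sum_{i,a,b}\fn{p_a\sigma^i_{ab}p_b}^2$. For $i\le7$,
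$$\fn{[f_i,p_a]}^2=\sum_{b\ne a}\bigl(\fn{p_bf_ip_a}^2+\fn{p_af_ip_b}^2\bigr)\le\delta^2 .$$
By \eqref{eq:gap} and Lemma~\ref{lem:round}, there is a measurement $p'$ in $\Aa$ with $\fn{p_a'-p_a}=O(\delta)$. Applying \eqref{eq:loss} to $p'$ gives $D/4\le C''\delta^2$, with $C''$ depending only on $s$.
\end{proof}

We now recall $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}, in the version with a bounded number of answers due to Dong et al.\ \cite{Dong}. For this formulation see \cite[Section~1 and Theorem~2.2]{CM} and \cite[Section~3.1]{TV}. The rounds are obtained by listing the random strings of the verifier.

\begin{theo}[\bf Ji et al., Dong et al.]\label{th:mip}
There are an integer $s$ and an algorithm that assigns to each Turing machine a game with $s$ answers, with the following properties. If the machine halts, the game has a perfect strategy over some $M_k$. Otherwise, every strategy over every $M_k$ has loss at least $\frac12$.
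\end{theo}

\begin{proof}[Proof of Theorem~\ref{th:main}(a) and (b)]
Apply Theorems~\ref{th:mip}, \ref{th:game} and \ref{th:meas} in turn, with a fixed rational $0<\epsilon\le\min\{1/C,\eta/(2C^2)\}$. The ratio $n/D$ is an absolute constant. So there is an absolute $\eta'>0$ such that each machine gives explicit $A,B,t$ with
$$J_\infty(A,B)\le t\ \text{ if it halts},\qquad J_\infty(A,B)\ge t+\eta'n\ \text{ otherwise}.$$
Moreover, $J_\Nn(A,B)\le t$ whenever its game has a perfect strategy over $\Nn$.

Divide $A,B$ by $6$ and $t$ by $36$, so that the gap becomes $\eta'n/36$. By Lipschitz continuity we can then compute a nearby rational pair for which $J_\infty$ and all $J_\Nn$ have changed by at most $\eta'n/1000$. Let $\gamma=\eta'/100$. An approximation of $J_\infty$ with error $\gamma n$ would decide whether the machine halts. Since $J_\infty\le J\le\fn{B}^2\le n$ for a rational pair, so would an approximation within a factor $1+\gamma$. This proves (a).

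For (b) it suffices to find a machine that does not halt but whose game has a perfect strategy over some tracial algebra. We argue as in \cite{MIP}. The infimum of the loss over all tracial algebras is attained, and is the limit of a computable increasing sequence of semidefinite lower bounds \cite{PSSTW,Russell}. Hence the games with no perfect strategy over any tracial algebra are recursively enumerable. If the required machine did not exist, this would enumerate exactly the machines that do not halt, which is impossible.
\end{proof}

The \emph{law} of a self-adjoint pair in a tracial algebra is the list of traces of all words in the pair. A \emph{coupling} of two laws is a tracial algebra containing pairs $(X,Y)$ and $(X',Y')$ with these laws, and its \emph{cost} is $\tau((X-X')^2+(Y-Y')^2)$. The least cost is the squared Wasserstein distance of Biane and Voiculescu \cite{BV}.

\begin{cor}
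There are a rational pair and a finitely supported probability measure on $\RR^2$, regarded as the law of a commuting pair, such that every Connes-embeddable coupling of the two laws exceeds the least cost by at least $\gamma/2$.
\end{cor}

\begin{proof}
The real symmetric pairs that generate $M_n$ contain a dense open set, so in the preceding proof we may choose the rational pair to generate $M_n$. By (b), there is a normal $N\in M_n(\Nn)$ with finite spectrum and $\fn{T-N}^2\le J_\infty-\gamma n/2$. Take its spectral distribution as the measure. Then $M_n(\Nn)$ is a coupling of cost at most $J_\infty/n-\gamma/2$. Any coupling contains a unital copy of $M_n$, so it has the form $M_n(\Nn')$ for a subalgebra $\Nn'$. If the coupling is Connes-embeddable, so is $\Nn'$, and its cost is at least $J_\infty/n$ by \eqref{eq:CE}.
\end{proof}

\section{Fixed dimension}

\begin{theo}\label{th:fixed}
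Every game with $s$ answers has an explicit constraint family, whose type and size depend only on $s$, with the following properties. If the game has a perfect strategy over a matrix algebra, then the family has a solution over a matrix algebra. If every strategy over every $M_k$ has loss at least $\frac12$, then $\dft_\infty>0$.
\end{theo}

The proof has two steps. The first shows that constraint families can express arbitrary polynomial relations. The second stores the whole game in the digits of boundedly many coefficients.

\begin{lem}\label{lem:poly}
Consider finitely many polynomial relations with rational coefficients in finitely many unitaries and their adjoints. There is an explicit constraint family that has a solution over a tracial algebra $\Nn$ if and only if the relations can be satisfied in $\Nn$. Its type and size depend only on the numbers of unknowns and relations and on a bound for the degrees.
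\end{lem}

\begin{proof}
Introduce a unitary unknown $u_w$ for every word $w$ up to the degree bound, with $u_0=1$ for the empty word. Impose $u_w^*u_{wz}=u_0^*u_z$ and $u_z^*u_0=u_0^*u_{z^*}$ for letters $z$. The original relations become linear in the $u_0^*u_w$. Thus all relations take the form $\sum_{i,j}g_{ij}u_i^*u_j=0$ with rational matrices $g$, which we scale to have norm at most $1$. After adding unconstrained unknowns, we may index the unknowns by a vector space over $\mathbb F_2$ with $D$ elements, with $u_0=1$ at the origin.

Let $H_k=\diag((-1)^{k\cdot i})_i$, and index the outcomes of a measurement in $M_D(\Nn)$ by the same vector space. The constraints are
$$p_aH_kp_b=0\quad\text{for }a\ne b+k,\qquad p_0\,g\,p_0=0\quad\text{for each relation }g.$$
Given unitaries, let $\mathbf u$ be the column $(u_i)$ and put $p_a=H_a\mathbf u\mathbf u^*H_a/D$. We have $\mathbf u^*\mathbf u=D$ and $\mathbf u^*H_k\mathbf u=0$ for $k\ne0$, and $\frac1D\sum_kH_kXH_k$ is the diagonal part of $X$. So $(p_a)$ is a measurement satisfying the first group of constraints. Moreover, $p_0gp_0=0$ if and only if $\mathbf u^*g\mathbf u=0$.

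It remains to see that every measurement satisfying the first group has this form. These constraints imply $p_k=H_kp_0H_k$. Summing over $k$ gives $(p_0)_{ii}=1/D$. They also imply $p_0e_{00}p_0=p_0/D$, because $e_{00}=\frac1D\sum_kH_k$. Hence the elements $u_i=D(p_0)_{i0}$ satisfy $u_0=1$ and $u_iu_j^*=D(p_0)_{ij}$. In particular $u_iu_i^*=1$, so $u_i$ is unitary since $\Nn$ is tracial.
\end{proof}

\begin{lem}\label{lem:digits}
Every game with $s$ answers has an explicit list of relations as in Lemma~\ref{lem:poly}, with the numbers of unknowns and relations and the degree bound depending only on $s$, such that the following holds. A perfect strategy over a matrix algebra gives a solution of the relations in a matrix algebra. A solution in a tracial algebra $\Nn$ gives a perfect strategy over $e\Nn e$ for some nonzero projection $e\in\Nn$.
\end{lem}

\begin{proof}
Let the game have $\nu$ questions, and put $M=\nu(\nu+1)$ and $(h_1,h_2,h_3)=(1,\nu+1,\nu)$. Every integer $j$ is congruent modulo $M$ to $xh_2+yh_3$ for unique $0\le x<\nu$ and $0\le y\le\nu$, which we denote by $x(j),y(j)$. Let $\beta_{ab}(j)=1$ if $(a,b)$ is rejected in some round with questions $(x(j),y(j))$, or if $x(j)=y(j)$ and $a\ne b$. Otherwise let $\beta_{ab}(j)=0$. By periodicity, the numbers
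$$\theta_{ab}=\sum_{j\ge0}3^{-j-1}\beta_{ab}(j)$$
are rational.

The unknowns are unitaries $v_1,v_2,v_3$, projections $e_1,e_2,e_3$ and $\chi_{ab}$, two measurements $(P_a)$ and $(P'_a)$, and self-adjoint elements $z,\xi_{ab}$ with $0\le z\le M-1$ and $0\le\xi_{ab}\le1$. We require that $z$ commute with all $e_i,\chi_{ab},P_a,P'_a$, and that
\begin{gather}
v_izv_i^*=z-h_i+Me_i,\qquad ze_1=0,\label{eq:R1}\\
3\xi_{ab}=\chi_{ab}+v_1^*\xi_{ab}v_1,\qquad \xi_{ab}e_1=\theta_{ab}e_1,\label{eq:R2}\\
[v_2,v_3]=[v_3,P_a]=[v_2,P'_a]=0,\qquad P_a\chi_{ab}P'_b=0.\label{eq:R3}
\end{gather}
The self-adjoint contractions of a von Neumann algebra are exactly the elements $(u+u^*)/2$ with $u$ unitary. After this substitution and an affine change of variables, all the conditions are polynomial relations in unitaries. The game enters only through their coefficients.

Given a perfect strategy over $M_k$, we work on $\CC^{\ZZ/M}\otimes\CC^k$. Let $z=\diag(0,\dots,M-1)$, let $v_i$ be the cyclic shift $j\mapsto j+h_i$, and let $e_i$ project onto the positions $0\le j<h_i$. Let $\chi_{ab}$, $\xi_{ab}$, $P_a$, $P'_a$ be block diagonal, with $j$-th blocks
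$$\beta_{ab}(j),\qquad \sum_{l\ge0}3^{-l-1}\beta_{ab}(j+l),\qquad p_a^{x(j)},\qquad p_a^{y(j)},$$
where $p^\nu_a=p^0_a$. All the relations hold.

Conversely, take a solution in $\Nn$. The elements $z,e_i$ commute, and $z-h_i+Me_i$ has spectrum in $[0,M-1]$. Hence $v_izv_i^*$ is the function $(z-h_i)\bmod M$ of $z$. For $i=1$, \eqref{eq:R1} shows that $z=0$ on $e_1$ and $z\ge1$ on $1-e_1$. So $z$ has no spectrum in $(0,1)$. Conjugation by $v_1$ shifts its spectral projections cyclically, so it has none in any $(j,j+1)$. Thus $z=\sum_{j=0}^{M-1}jE_j$ for a measurement $(E_j)$ with
$$E_0=e_1=:e,\qquad v_iE_jv_i^*=E_{j+h_i},$$
indices being taken modulo $M$. In particular $\tau(e)=1/M$.

Fix $a,b$. The elements $\pi_j=v_1^{-j}\chi_{ab}E_jv_1^j$ are projections below $e$. Iterating \eqref{eq:R2} gives
$$\sum_{j\ge0}3^{-j-1}\bigl(\pi_j-\beta_{ab}(j)e\bigr)=0 .$$
Each bracket has operator norm $0$ or $1$, so a first nonzero term would outweigh all later ones. Hence $\chi_{ab}E_j=\beta_{ab}(j)E_j$ for every $j$.

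Define measurements in $e\Nn e$ by $p^x_a=v_2^{-x}P_av_2^xe$ and $\tilde p^{\,y}_b=v_3^{-y}P'_bv_3^ye$. Let $w=v_2^xv_3^y$ and $j=xh_2+yh_3$. Then $w^*E_jw=e$, and the commutation relations in \eqref{eq:R3} give $p^x_a=w^*P_aE_jw$ and $\tilde p^{\,y}_b=w^*P'_bE_jw$. The last relation in \eqref{eq:R3} now yields $\beta_{ab}(j)\,p^x_a\tilde p^{\,y}_b=0$. Taking $x=y$ shows that $p^x=\tilde p^{\,x}$, and then the rejected pairs show that the strategy is perfect.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Apply Lemma~\ref{lem:poly} to the relations of Lemma~\ref{lem:digits}. The first assertion follows at once. If $\dft_\infty=0$, the family has a solution over a tracial ultraproduct $\Nn$ of matrix algebras, so the game has a perfect strategy over a corner $e\Nn e$ with $\tau(e)>0$. Lifting $e$ to projections exhibits this corner as an ultraproduct of matrix algebras. Lifting the measurements then gives strategies over matrix algebras with arbitrarily small loss. This proves the second assertion.
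\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Given a machine, apply Theorems~\ref{th:mip}, \ref{th:fixed} and \ref{th:meas}, the last with $\epsilon=1/i$ for each integer $i\ge C$. We get explicit triples $(A_i,B_i,t_i)$, and all the matrices have the same absolute size $n_0$. If the machine halts, then $J_\infty(A_i,B_i)\le t_i$ for every $i$. If it does not, then $\dft_\infty>0$, and $J_\infty(A_i,B_i)>t_i$ for all large $i$.

By homogeneity and Lipschitz continuity, an algorithm as in (c) would compute each number $J_\infty(A_i,B_i)-t_i$ to any precision. Running through all $i$ and all precisions, we would certify that one of these numbers is positive exactly when the machine does not halt. This is impossible, because such machines are not recursively enumerable.
\end{proof}

\begin{remark}
Fu, Miller and Slofstra \cite{FMS} proved that exact membership in the set of quantum correlations is undecidable for a fixed number of questions and answers. Part (c) concerns approximation in a fixed dimension. Since every $J_k$ is computable, it shows that no computable function $k(\delta)$ satisfies $J_{k(\delta)}\le J_\infty+\delta$ for all rational pairs of size $n_0$.
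\end{remark}

\begin{remark}
For real symmetric pairs, $J_\infty$ does not change if only real orthogonal diagonalizers are allowed. Indeed, regarding $\CC^{nk}$ as $\RR^{2nk}$ turns a commuting self-adjoint approximation of $k$ copies into a commuting real symmetric approximation of $2k$ copies, with twice the squared error.
\end{remark}

\begin{remark}
We have not estimated $\gamma$ or $n_0$, and part (a) does not exclude a computable approximation within a larger constant factor. We also do not know whether $J_\infty(A,B)$ is a non-computable real number for some single rational pair.
\end{remark}

\end{document}
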